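# LIMITS OF THE ZLOBEC–BOISSARD CHARACTERISATION OF EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

We determine how far the Zlobec–Boissard characterisation of efficiency extends, for convexlike problems ordered by a closed pointed solid convex cone in $\mathbb R^d$. Its weighted sum alternative never occurs for a polyhedral cone given by more than $d$ inequalities. Testing other subsystems of the inequalities repairs this, but keeping a fixed proportion of the weights can take exponentially many tests. We characterise the cones for which all weights can be kept. Non-polyhedral ones exist exactly when $d\ge4$.

## 1. INTRODUCTION

In convex vector optimisation, weighted sums describe the weakly efficient and the properly efficient points, but not the efficient points lying between them. Exact descriptions use lexicographic orders (Martínez-Legaz [8]; Che–Kim–Kojima–Ryan [4]), bounds on the criteria (Kesarwani–Dutta [7]), or implicit equalities (Zlobec [11]; Boissard [3]; compare Abrams–Kerzner [1]). This paper concerns the last method.

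Zlobec drops one criterion at a time, and freezes each remaining criterion that still cannot be improved without worsening another remaining one. A point is efficient if and only if either all criteria are frozen, or it minimises a weighted sum of the unfrozen ones while the frozen ones keep their values. Boissard extends this to the infima of
$$(P)\qquad \inf\{F(x):x\in E\},$$
where $F:E\to Y$ is $C$-convexlike, that is, $F(E)+C$ is convex. The cone $C$ is pointed, has non-empty interior, and is given by $m$ linear inequalities, which take the place of the criteria. Pointedness forces $d=\dim Y\le m$.

We ask how far the method can be taken if any family of subsystems may be tested, instead of those obtained by dropping one inequality. We obtain three answers.

1. If $m>d$, all inequalities are frozen at every infimum. So the scalarisation and multiplier theorems of [3] have content only when $C$ is an orthant in suitable coordinates. If all subsystems of size $k$ are tested, the characterisation is both true and non-vacuous for exactly one value, $k=d-1$.
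2. For the cone over the $n$-cube, given by its $2n$ facets, keeping a proportion $\theta$ of the weights (Definition 3) takes between $\theta2^n$ and $\lceil\theta2^n\rceil+n$ tests.
3. For a closed pointed solid convex cone in $\mathbb R^d$, all weights can be kept, as in Zlobec's theorem, if and only if $C+\mathbb Re$ is closed for every extreme vector $e$ and every face has dimension complementary to that of its conjugate face. We construct a non-polyhedral such cone in $\mathbb R^4$, the least possible dimension.

To our knowledge, only the family of [3, 11] has been studied before. Ehrgott–Nickel [5] also consider subsets of criteria, but their question is how many criteria decide efficiency in terms of the number of decision variables.

Section 2 contains the definitions. Sections 3, 4 and 5 prove the three statements in turn.

## 2. DEFINITIONS AND PROPERTIES

Throughout, $Y$ has finite dimension $d\ge2$, and $C\subset Y$ is a closed pointed convex cone with non-empty interior and positive dual cone $C^*$. Convex cones contain $0$. We write $\operatorname{co}S$, $\operatorname{cone}S$ and $S^\perp$ for the convex hull, the generated convex cone and the annihilator of $S$. An *extreme vector* is a generator of an extreme ray of $C$. For $Q\subset Y^*$, put
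$$C_Q=\{y\in Y:\ (\forall\lambda\in Q)\ \lambda y\ge0\}.$$
A *description* of $C$ is a set $\Lambda\subset C^*\setminus\{0\}$ with $C_\Lambda=C$. If it is finite, then $\operatorname{cone}\Lambda=C^*$.

The candidates in [3] are the points $\omega_0$ of the upper closure of $F(E)$, that is, those with $\omega_0+(C\setminus\{0\})\subset F(E)+(C\setminus\{0\})$. They include all points of $F(E)$.

DEFINITION 1: An *instance* is a set $A=\omega_0-F(E)$, where $F$ is $C$-convexlike on $E$ and $\omega_0$ is a candidate. It is *optimal* if $A\cap C\subset\{0\}$.

By [3, Theorem 1], optimality means that $\omega_0$ is an infimum. For $\omega_0=F(x^*)$ it means that $x^*$ is efficient. Every convex set $A\ni0$ is an instance: take $E=A$, $F(x)=-x$ and $\omega_0=0$.

DEFINITION 2: A *test* is a subset $Q$ of $\Lambda$, and a *scheme* is a family $\mathcal Q$ of tests. For an instance $A$, put
$$\Psi_Q(A)=Q\cap(A\cap C_Q)^\perp,\qquad \Psi(A)=\bigcup_{Q\in\mathcal Q}\Psi_Q(A),$$
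$$J(A)=\Lambda\setminus\Psi(A),\qquad L(A)=\Psi(A)^\perp .$$
The scheme is *exact* if the optimal instances are precisely those satisfying one of the conditions

(I) $J(A)=\emptyset$;

(II) there is $\nu\in\operatorname{co}J(A)$ with $\nu\le0$ on $A\cap L(A)$.

It is *vacuous* if every optimal instance satisfies (I).

In these terms, [3, Theorem 4] says that $\{\Lambda\setminus\{\lambda\}:\lambda\in\Lambda\}$ is exact for finite $\Lambda$. For every scheme,
$$A\cap C\subset L(A),\tag{1}$$
so (I) always implies optimality.

PROPOSITION 1. *For an instance $A$, the cone $D=\operatorname{cone}A-C$ has the same sets $\Psi_Q$ as $A$, and is optimal if and only if $A$ is. A scheme is exact provided that every convex cone $D\supset-C$ satisfies:*

(S) *if $D\cap C\ne\{0\}$, each $\lambda\in J(D)$ is positive at some point of $D\cap C$;*

(N) *if $D\cap C=\{0\}$ and $J(D)\neq\emptyset$, then $D$ satisfies* (II).

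PROOF: Convexlikeness gives $\operatorname{co}A\subset A-C$. So for each $z\in D\setminus(-C)$ there are $a\in A$ and $t>0$ with $ta-z\in C$. Hence an element of $Q$ is positive somewhere on $D\cap C_Q$ if and only if it is positive somewhere on $A\cap C_Q$. Thus $\Psi_Q(D)=\Psi_Q(A)$, and the case $Q=\Lambda$ gives the statement on optimality.

If $A$ is optimal, (N) gives (I) or (II), because $A\subset D$. Suppose that $A$ is not optimal, so that (I) fails. Let $\nu\in\operatorname{co}J(A)$, and let $\lambda\in J(A)$ occur in $\nu$ with a positive coefficient. By (S) and the first paragraph, $\lambda a>0$ for some $a\in A\cap C$. Then $\nu a>0$, and (II) fails by (1). ∎

For $\mu\in C^*\setminus\{0\}$, put $H_\mu=\{y:\mu y\le0\}$. This instance is optimal if and only if $\mu\in\operatorname{int}C^*$.

PROPOSITION 2. *If $\mu\notin\operatorname{cl}\operatorname{cone}Q$, there is $u\in\ker\mu$ at which all elements of $Q$ are positive, and so $\Psi_Q(H_\mu)=\emptyset$. If $\mu=\sum a_i\lambda_i$ with $a_i>0$ and $\lambda_i\in Q$, then every $\lambda_i$ belongs to $\Psi_Q(H_\mu)$.*

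PROOF: In the first case, separation gives $y\in C_Q$ with $\mu y<0$. Add to $y$ a suitable positive multiple of an interior point of $C$. In the second case, $y\in H_\mu\cap C_Q$ gives $\sum a_i\lambda_iy\le0$ with all terms non-negative. ∎

DEFINITION 3: A *weight* is an element $\mu$ of $\operatorname{int}C^*$. A scheme *keeps* $\mu$ if $\Psi(H_\mu)=\emptyset$. It is *full* if it is exact and keeps every weight.

When $\mu$ is kept, (II) for $H_\mu$ is the ordinary weighted sum rule on the whole feasible set. If all tests are finite, Proposition 2 shows that the weights kept are those outside $\bigcup_Q\operatorname{cone}Q$. For finite $\Lambda$, it also shows that almost every other weight has $L(H_\mu)=\{0\}$, so that (II) compares $\omega_0$ only with itself.

By Proposition 2 and separation of $\operatorname{cone}Q$ from $\operatorname{int}C^*$, an arbitrary scheme keeps every weight if and only if
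$$(\forall Q\in\mathcal Q)\ (\exists f\in C\setminus\{0\})\quad Q\subset f^\perp .\tag{2}$$
One such scheme is
$$\mathcal Z=\{Z(e): e\text{ an extreme vector}\},\qquad Z(e)=\Lambda\cap e^\perp .$$
For the orthant described by its coordinates, $\mathcal Z$ is Zlobec's scheme.

## 3. CHARACTERISATION OF EXACT SCHEMES

In this section and the next, $\Lambda$ is finite with $m$ elements. For $\lambda\in\Lambda$, define the closed set
$$U_\lambda=\bigcup\{\operatorname{cone}Q:\ Q\in\mathcal Q,\ \lambda\in Q\}.$$

THEOREM 1. *Let $\Lambda$ be finite.*

1. *A scheme is exact if and only if, for each $\lambda\in\Lambda$, the set $U_\lambda$ contains every facet of $C^*$ to which $\lambda$ belongs.*
2. *A scheme is vacuous if and only if $U_\lambda=C^*$ for each $\lambda\in\Lambda$.*

PROOF: *Sufficiency.* Let $D\supset-C$ be a convex cone. Property (N) holds for every scheme, by the argument of [3, Theorem 3]. Indeed, under the assumptions of (N), the cone $D\cap L(D)$ misses the non-empty open set on which all elements of $J(D)$ are positive, since a common point would lie in $C\setminus\{0\}$. A separating functional belongs to $\operatorname{cone}J(D)\setminus\{0\}$ by Farkas' lemma, and gives (II).

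Next we claim that *if $\lambda\in J(D)$, $c\in D\cap C$ and $C^*\cap c^\perp\subset U_\lambda$, then $\lambda$ is positive at some point of $D\cap C$.*

For each test $Q\ni\lambda$, choose $y_Q\in D\cap C_Q$ with $\lambda y_Q>0$. Let $T$ be the convex hull of these points. It is a non-empty polytope, since $U_\lambda\ne\emptyset$. Suppose that $T$ misses the polyhedral cone $C+\mathbb Rc$. Strict separation gives $\mu\in C^*\cap c^\perp$ which is negative on $T$. But $\mu\in\operatorname{cone}Q$ for some test $Q\ni\lambda$, so $\mu y_Q\ge0$, a contradiction. Hence $v+tc\in C$ for some $v\in T$ and $t\ge0$. This point lies in $D$ and proves the claim.

If every $U_\lambda$ equals $C^*$, the claim with $c=0$ shows that $J(D)=\emptyset$ whenever $D$ is optimal. By Proposition 1 the scheme is vacuous.

Now assume the condition in 1, and let $c\in D\cap C\setminus\{0\}$ and $\lambda\in J(D)$. Either $\lambda c>0$, or $C^*\cap c^\perp$ is a proper face containing $\lambda$. In the second case this face lies in a facet containing $\lambda$, and the claim applies. So (S) holds and the scheme is exact.

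*Necessity.* If $U_\lambda\ne C^*$, choose a weight $\mu\notin U_\lambda$. Then $H_\mu$ is optimal, and $\lambda\in J(H_\mu)$ by Proposition 2. The scheme is not vacuous.

Suppose that $\lambda$ belongs to a facet $\Phi=C^*\cap e^\perp$, with $e\in C\setminus\{0\}$, which is not contained in $U_\lambda$. Since $\Phi\setminus U_\lambda$ is relatively open in $\Phi$, it contains some $\mu\ne0$ which is not in the span of $d-2$ elements of $\Lambda$. The instance $H_\mu$ contains $e$, so it is not optimal. Also $\lambda\in J(H_\mu)$.

If $\mu$ lies in no $\operatorname{cone}Q$, then $J(H_\mu)=\Lambda$ and a positive multiple of $\mu$ satisfies (II). Otherwise $\mu=\sum a_i\lambda_i$, with $a_i>0$ and all $\lambda_i$ in one test. The $\lambda_i$ vanish at $e$, span $e^\perp$ by the choice of $\mu$, and belong to $\Psi(H_\mu)$. Thus $L(H_\mu)\subset\mathbb Re$, and $\nu=\lambda$ satisfies (II). In both cases the scheme is not exact. ∎

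COROLLARY 1. *For $1\le k\le m$, the scheme of all $k$-element subsets of $\Lambda$ is*

1. *not exact if $k\le d-2$;*
2. *exact and not vacuous if $k=d-1$, and it then keeps all weights outside finitely many hyperplanes;*
3. *exact and vacuous if $k\ge d$.*

PROOF: Let $\Phi$ be a face of $C^*$ of dimension $r$, possibly $C^*$ itself, and let $\lambda\in\Lambda\cap\Phi$. From a point of $\Phi$, subtract the largest multiple of $\lambda$ that leaves it in $\Phi$. The remainder lies in a face of smaller dimension. By Carathéodory's theorem, the point is therefore generated by at most $r$ elements of $\Lambda$, including $\lambda$. So $\Phi\subset U_\lambda$ if $k\ge r$.

If $k<r$, finitely many cones of dimension at most $k$ cannot cover $\Phi$. Apply Theorem 1, and Proposition 2 for the weights. ∎

COROLLARY 2. *If $m>d$, every infimum satisfies Condition 1 of* [3, Theorem 4]. *No problem then satisfies the hypotheses of Theorems 2, 3, 5, 6 or Corollaries 2, 3 of* [3].

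PROOF: The scheme of [3] has $k=m-1\ge d$. Each listed result requires $J(A)\ne\emptyset$, and either assumes or concludes that $A$ is optimal. ∎

In the remaining case $m=d$, the set $\Lambda$ is a basis of $Y^*$, and $C$ is the orthant in these coordinates.

## 4. BOUNDS ON THE NUMBER OF TESTS

By Theorem 1, a scheme is exact whenever
$$\text{each }Z(e)\text{ is contained in some test.}\tag{3}$$
Call $\Lambda$ *simple* if each $Z(e)$ has exactly $d-1$ elements. Then (3) is also necessary. Indeed, exactness puts the sum of the elements of $Z(e)$ in some $\operatorname{cone}Q$, hence in $\operatorname{cone}(Q\cap Z(e))$, and linear independence gives $Z(e)\subset Q$.

A direction *illuminates* a boundary point of a convex body if the ray from that point in that direction meets the interior. The *illumination number* is the least number of directions illuminating the whole boundary. Part 2 below uses the idea behind its dual formulation by separation of faces, due to Soltan–Soltan and Bezdek; see [2].

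THEOREM 2. *Let $\Lambda$ be finite.*

1. *The least number of tests in a full scheme is the number of extreme rays of $C$.*
2. *If $\Lambda$ is simple, the least number of tests in an exact scheme keeping a given weight $\mu$ is the illumination number of $B_\mu=\{y\in C:\mu y=1\}$ in its affine hull.*

PROOF: 1. The scheme $\mathcal Z$ is full by (2) and (3). In any full scheme, each $\operatorname{cone}Q$ lies in a proper face of $C^*$ by (2), so it meets the relative interior of at most one facet. By Theorem 1 every facet is covered, and the facets of $C^*$ correspond to the extreme rays of $C$.

2. A direction $u\in\ker\mu$ illuminates $b$ if and only if every $\lambda\in\Lambda$ vanishing at $b$ is positive at $u$. In particular it suffices to illuminate the vertices.

Given illuminating directions $u$, the tests $\{\lambda\in\Lambda:\lambda u>0\}$ satisfy (3). They keep $\mu$ because $u\in H_\mu$. Conversely, let an exact scheme keep $\mu$. Proposition 2 gives, for each test, a direction in $\ker\mu$ at which all its elements are positive. By (3) these directions illuminate every vertex. ∎

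Now let $n\ge2$ and
$$C=\{(t,y)\in\mathbb R\times\mathbb R^n:\ |y_i|\le t,\ i=1,\dots,n\}.$$
Identify $p\in\mathbb R^n$ with the functional $t+\langle p,y\rangle$. Up to positive factors, the weights are the interior points of $K=\{p:\|p\|_1\le1\}$, and we measure sets of weights by volume in $K$. The *facet description* consists of the $2n$ vectors $\pm\varepsilon_i$, where $(\varepsilon_i)$ is the standard basis. It is simple.

THEOREM 3. *For this cone the following hold.*

1. *With the facet description, an exact scheme keeping $p=0$ has at least $2^n$ tests.*
2. *With the facet description and $0<\theta\le1$, the least number of tests in an exact scheme keeping a proportion at least $\theta$ of the weights lies between $\theta2^n$ and $\lceil\theta2^n\rceil+n$.*
3. *With any finite description and $0<r<1$, an exact scheme keeping all weights in $rK$ has at least $\exp(r^2n/2)$ tests.*

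PROOF: In the facet description the sets $Z(e)$ are $Z_\sigma=\{\sigma_1\varepsilon_1,\dots,\sigma_n\varepsilon_n\}$, for $\sigma\in\{\pm1\}^n$. The simplices $K_\sigma=\operatorname{co}(Z_\sigma\cup\{0\})$ divide $K$ into $2^n$ parts of equal volume.

An exact scheme has a test $Q\supset Z_\sigma$ for each $\sigma$. If $Q\ne Z_\sigma$, it contains two opposite vectors. Then $\operatorname{co}Q\supset K_\sigma$, and no weight in $K_\sigma$ is kept. So $Z_\sigma$ is itself a test whenever a weight in $K_\sigma$ is kept. This proves 1 and the lower bound in 2.

For the upper bound, put $h=\lceil\theta2^n\rceil$ and order the sign vectors lexicographically. Take the tests $Z_\sigma$ for the first $h$ of them. By the binary expansion of $2^n-h$, the others form at most $n$ blocks, each defined by prescribing some initial signs. For each block, take the union of its sets $Z_\sigma$ as one test. Then (3) holds. The convex hull of a block test obeys the prescribed signs weakly, so it misses the interiors of the first $h$ simplices. These interiors are therefore kept.

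For 3, rescale the functionals so that they lie in $K$. Each $\operatorname{co}Q$ misses $rK$, so it lies in a half-space $\{p:\langle u,p\rangle\ge r\}$ with $\|u\|_\infty=1$. By Hoeffding's inequality [6], the proportion of sign vectors with $\langle u,\sigma\rangle\ge rn$ is at most $\exp(-r^2n/2)$. By Theorem 1, the sets $\operatorname{co}Q$ cover all the boundary points $\sigma/n$ of $K$. ∎

## 5. CHARACTERISATION OF THE ORDERING CONES

We now allow $C$ to be non-polyhedral, and descriptions, tests and schemes to be infinite. Consider the conditions

(C1) $C+\mathbb Re$ is closed for every extreme vector $e$;

(C2) $\dim G+\dim(C^*\cap G^\perp)=d$ for every face $G$ of $C$.

Both are classical for polyhedral cones. For related closedness conditions in conic duality, see Roshchina–Tunçel [10]. We first show that they are sufficient.

THEOREM 4. *If* (C1) *and* (C2) *hold and $\operatorname{cone}\Lambda=C^*$, then $\mathcal Z$ is full.*

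PROOF: By (2), only exactness needs proof. For $S\subset C$, the set $\Lambda\cap S^\perp$ generates $C^*\cap S^\perp$. Hence $C_{Z(e)}=\operatorname{cl}(C+\mathbb Re)=C+\mathbb Re$. Let $D\supset-C$ be a convex cone.

*Property* (S). Each non-zero element of $C$ is a sum of extreme vectors, and $D-C=D$. So if $D\cap C\ne\{0\}$, then $D$ contains an extreme vector $e$. Let $\lambda\in J(D)$. If $\lambda e>0$ we are done. Otherwise $\lambda\in Z(e)$, and there is $y\in D\cap(C+\mathbb Re)$ with $\lambda y>0$. For large $t$, the point $y+te$ is as required.

*Property* (N). Let $D\cap C=\{0\}$ and $J=J(D)\ne\emptyset$. For each extreme vector $e$, put
$$G_e=C\cap(D+\mathbb Re).$$
This is a face of $C$ containing $e$, because $D-C=D$. The sets $G_e$ and $D\cap(C+\mathbb Re)$ agree modulo $\mathbb Re$, so $\Psi_{Z(e)}(D)=\Lambda\cap G_e^\perp$. By (C2),
$$L:=L(D)=\bigcap_e\operatorname{span}G_e,\qquad G:=L\cap C=\bigcap_eG_e .$$
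The restrictions to $L$ of the elements of $J$ generate the cone $W=C^*|_L$. Its closure is the dual cone $G^*\subset L^*$, so $W\supset\operatorname{int}G^*$.

*Case $G=\{0\}$.* Then $W=L^*$. For $\lambda\in J$ we have $-\lambda|_L\in W$. So some element of $\operatorname{co}J$ vanishes on $L$, and (II) holds.

*Case $G\ne\{0\}$.* Let $f\in G$ be an extreme vector. For every $e$, both $f$ and $-f$ lie in $D+\mathbb Re$, so $G_f\subset G_e$. Therefore $G_f=G$ and $L=\operatorname{span}G$. In particular,
$$G\subset(D\cap L)+\mathbb Rf.\tag{4}$$
Separation in $L$ gives $\mu\in L^*\setminus\{0\}$ with $\mu\ge0$ on $G$ and $\mu\le0$ on $D\cap L$. If $\mu f=0$ for an extreme vector $f\in G$, then (4) makes $\mu$ vanish on $G$, hence on $L$. This is impossible, so $\mu\in\operatorname{int}G^*\subset W$, and (II) holds. ∎

For necessity we use pairs of instances, one optimal and one not, which no test of a full scheme can distinguish. Call a convex cone $M$ *total* if $M\cup(-M)=Y$.

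We need the standard fact that every convex cone $M_0$ lies in a total cone $M$ with the same lineality space $M_0\cap(-M_0)$. To see it, use Zorn's lemma to take $M\supset M_0$ maximal with that lineality space. If $y,-y\notin M$, then $M+\mathbb R_+y$ is a larger such cone.

PROPOSITION 3. *Suppose that the scheme is full. Let $V$ be the span of a non-zero face of $C$, and let $M\supset-C$ be a total cone with lineality space $V$. Then $L(M)=V$.*

PROOF: The instance $M$ contains the face, so it is not optimal, and $V\subset L(M)$ by (1). Fix a weight $\rho$ and put
$$A=(M\setminus V)\cup\{v\in V:\rho v\le0\}.$$
Since $(M\setminus V)+M\subset M\setminus V$, this is a convex cone. Since $M\cap C\subset V$, it is optimal.

Let $f\in C\setminus\{0\}$ and $v\in V$. For large $t$ we have $v-tf\in A$: it lies in $M\setminus V$ if $f\notin V$, and $\rho$ is negative there if $f\in V$. Hence $A+\mathbb Rf=M+\mathbb Rf$. If $Q\subset f^\perp$, then $\Psi_Q$ depends only on the instance modulo $\mathbb Rf$. So by (2), $A$ and $M$ have the same sets $\Psi$, $J$ and $L$.

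Condition (I) fails for $M$, hence for $A$. By exactness, some $\nu\in\operatorname{co}J$ is non-positive on $A\cap L$. Suppose that $L\ne V$. As $M$ is total, there is $w\in L\cap(M\setminus V)$. For $v\in V$ and $t>0$ we have $v+tw\in A\cap L$, and letting $t\to0$ gives $\nu v\le0$. Thus $\nu\le0$ on $M\cap L$. So $M$ satisfies (II), contrary to exactness. ∎

THEOREM 5. *If some description of $C$ has a full scheme, then* (C1) *and* (C2) *hold.*

PROOF: Condition (C2) is clear for $G=\{0\}$. Let $G$ be a non-zero face with span $V$. The cone $V-C$ has lineality space $V$, because $G$ is a face. Extend it to a total cone $M$ as above. By Proposition 3, the subset $\Psi(M)$ of $C^*$ spans $V^\perp$. This is (C2).

Suppose that $e$ is an extreme vector and $y\in\operatorname{cl}(C+\mathbb Re)\setminus(C+\mathbb Re)$. Choose $\xi$ in the relative interior of $\Phi=C^*\cap e^\perp\cap y^\perp$, and put
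$$M_0=\{z:\xi z<0\}\cup(\mathbb Re+\mathbb R_+y-C).$$
This is a convex cone, since $\xi\le0$ on the second set.

Its lineality space is $\mathbb Re$. Indeed, if $\pm z\in M_0$, then $\xi z=0$, so $z=ae+ty-c$ and $-z=a'e+t'y-c'$ with $t,t'\ge0$ and $c,c'\in C$. Adding gives $(t+t')y\in C+\mathbb Re$, so $t=t'=0$. Then $c+c'\in\mathbb Re$, so $c\in\mathbb Re$ by extremality.

Extend $M_0$ to a total cone $M$ with the same lineality space. By Proposition 3,
$$L(M)=\mathbb Re.\tag{5}$$
As $\Phi$ annihilates $y\notin\mathbb Re$, the set $\Psi(M)\setminus\Phi$ is not empty. Choose in it elements $\lambda_1,\dots,\lambda_p$ with the same span as the whole set. By (2), $\lambda_j\in\Psi_{Q_j}(M)$ for a test $Q_j\subset f_j^\perp$ with $f_j\in C\setminus\{0\}$. It follows that
$$\lambda_j=0\quad\text{on}\quad C\cap(M+\mathbb Rf_j).\tag{6}$$

We have $f_j\notin\mathbb Re$, for otherwise $y\in M\cap C_{Q_j}$ and $\lambda_j\in\Phi$. We also have $\xi f_j=0$, for otherwise $M+\mathbb Rf_j=Y$ and (6) gives $\lambda_j=0$.

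Since $M$ is total, one of the vectors $f_1,\dots,f_p$, say $w$, satisfies $w-f_j\in M$ for all $j$. By (6), every $\lambda_j$ vanishes at $w$. Evaluation at $w$ is non-negative on $\Phi$ and zero at its relative interior point $\xi$, so $\Phi$ also annihilates $w$. Thus $w\in L(M)\setminus\mathbb Re$, contradicting (5). ∎

The two theorems together give the characterisation.

THEOREM 6. *A closed pointed convex cone with non-empty interior in $\mathbb R^d$, $d\ge2$, has a description with a full scheme if and only if it satisfies* (C1) *and* (C2). *In that case $\mathcal Z$ is full for every description generating $C^*$.*

COROLLARY 3. *If $d\le3$, or if $C$ is semialgebraic, a full scheme exists if and only if $C$ is polyhedral. In particular none exists for the non-polyhedral Lorentz and positive semidefinite cones.*

PROOF: Only necessity needs proof, and the case $d=2$ is trivial. For $d=3$, take a compact planar base of $C$. By (C1), its cone of feasible directions at each extreme point is closed. So two edges leave that point, and it is isolated among the extreme points. The extreme points of a planar convex body form a compact set, which is therefore finite.

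In any dimension, (C2) associates distinct facets of $C^*$ with distinct extreme rays. Their relative interiors are disjoint open subsets of the boundary of $C^*$, so there are at most countably many. If $C$ is semialgebraic, so is the set of extreme points of a base, and a countable semialgebraic set is finite. ∎

The restriction on the dimension is sharp.

THEOREM 7. *For every $d\ge4$ there is a non-polyhedral cone in $\mathbb R^d$ with a full scheme.*

PROOF: Let $s,t,u,v$ be the coordinate functionals of $\mathbb R^4$. For integers $n\ge0$, put
$$\alpha_n=\frac{u-(2n+1)t+n(n+1)s}{(n+1)^2},\qquad \beta_n=\frac{v-(2n+1)t+n(n+1)s}{(n+1)^2}.$$
Let $C$ be the closed cone on which $s$, $t$ and all $\alpha_n,\beta_n$ are non-negative. It lies in $\mathbb R^4_+$, so it is pointed. It contains
$$a=(0,0,1,0),\qquad b=(0,0,0,1),\qquad e_k=(1,k,k^2,k^2)\quad(k=0,1,\dots),$$
because $\alpha_ne_k=\beta_ne_k=(k-n)(k-n-1)/(n+1)^2\ge0$. These vectors span $\mathbb R^4$, so $C$ has non-empty interior. For $k\ge1$, the independent functionals $\alpha_{k-1},\alpha_k,\beta_k$ vanish at $e_k$. Hence these $e_k$ are extreme vectors, and $C$ is not polyhedral.

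Both $\alpha_n$ and $\beta_n$ tend to $s$. So near any point of $C$ with $s>0$, all but finitely many inequalities are strict, and $C$ coincides with a polyhedron. Now $C+\mathbb Re=\operatorname{cone}(C-e)$ is determined by $C$ near $e$, and the two dimensions in (C2) are determined by $C$ near a relative interior point of $G$. Thus (C1) and (C2) hold for all extreme vectors and faces not contained in $\{s=0\}$.

If $s=0$, the inequalities force $t=0$, so $C\cap\{s=0\}=\operatorname{cone}\{a,b\}$. The remaining non-zero faces are $\operatorname{cone}\{a,b\}$, $\mathbb R_+a$ and $\mathbb R_+b$. They are annihilated respectively by the independent sets $\{s,t\}$, $\{s,t,\beta_0\}$ and $\{s,t,\alpha_0\}$, which gives (C2). Finally,
$$C+\mathbb Ra=\{s\ge0,\ t\ge0,\ \beta_n\ge0\ \text{for all }n\},$$
since a point of the right side enters $C$ once its coordinate $u$ is made at least $v$. This set is closed, and by symmetry so is $C+\mathbb Rb$.

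Theorem 6 settles $d=4$. For larger $d$ use $C\times\mathbb R_+^{d-4}$: both conditions pass to products, whose faces are products of faces. ∎

In this example the tests $Z(a)$ and $Z(b)$ are infinite. Infinite tests cannot be avoided, even if no weight is required to be kept.

THEOREM 8. *If some description of $C$ has an exact scheme all of whose tests are finite, then $C$ is polyhedral.*

PROOF: Mirkil [9] proved that a closed convex cone in finite dimension is polyhedral if all its two-dimensional projections are closed. So if $C$ is not polyhedral, there is a two-dimensional subspace $\Pi\subset Y$ for which $W=C^*|_\Pi$ is not closed. A non-closed planar convex cone contains no line and lies in a half-plane. Hence $\Pi\cap C\ne\{0\}$, and the instance $\Pi$ is not optimal.

Take $\mu\in\operatorname{cl}W\setminus W$. Since $\mu\ge0$ on $\Pi\cap C$, the instance $A=\{y\in\Pi:\mu y<0\}\cup\{0\}$ is optimal.

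For finite $Q$, the cone generated by $Q|_\Pi$ is closed, is pointed and omits $\mu$. So all non-zero elements of $Q|_\Pi$ are positive at a common point of $A$. It follows that
$$\Psi_Q(A)=\Psi_Q(\Pi)=Q\cap\Pi^\perp.$$
Thus $A$ and $\Pi$ have the same $J\ne\emptyset$ and the same $L\supset\Pi$. By exactness, some $\nu\in\operatorname{co}J$ is non-positive on $A$, that is, $\nu|_\Pi=t\mu$ with $t\ge0$. As $\mu\notin W$, we get $t=0$. Then $\Pi$ satisfies (II), a contradiction. ∎

REMARK: The negative results remain true if only linear objectives on compact convex feasible sets are allowed. For a convex set $A\ni0$, Definitions 1 and 2 depend only on $\operatorname{cone}A$. A total cone other than the whole space lies between an open half-space and its closure, and its intersection with the bounding hyperplane is total there. By induction, every cone used above as a counterexample is a finite sum of subspaces and of relatively open half-spaces with the origin added. Each summand is generated by a closed ball in its span containing $0$, and the sum of these balls is a compact convex set generating the cone.
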